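# Exact Conditions for the Consistency of Density Ranking in Activity Spaces of Mixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Density ranking converts a kernel density estimate into a map of where a person spends time, and it remains meaningful when the data concentrate on points and curves. Chen and Dobra studied its consistency in the plane for smooth roads and Morse densities, with a bandwidth $h\to0$ such that $nh^6/\log n\to\infty$. We determine exactly when it is consistent, for every mixture of rectifiable distributions in $\mathbb R^d$ and without smoothness or boundedness conditions. If $D$ is the largest dimension in the mixture, consistency holds if and only if $nh^D\to\infty$ and the population ranking has no ties. It then holds with exponentially small error probability, uniformly in the bandwidth. With ties, the error tends to an explicit positive constant, and no estimator is consistent over the whole model. The components of dimension at most $s$ are recovered if and only if $nh^s\to\infty$, with or without ties. Finally, we show that on a component of non-integer dimension, density ranking has no nonrandom limit.

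## 1. Introduction

Studies of exposure, segregation and access to services need to know where people go in the course of a day. The set of these places is called an activity space, and it is now commonly measured with GPS devices. GPS records pile up at anchor locations such as a home or a workplace, line up along roads, and scatter over the areas where a person walks. Their distribution therefore has components of dimensions zero, one and two, and it has no density in the plane.

Chen and Dobra (2020) proposed to handle this by replacing the kernel density estimator (KDE) with its rank among the observations. Their Theorem 2 states that this rank converges in $L^2$ to a population ranking, which orders points first by dimension and then by density. Their Theorem 3 states that two of its level sets recover the anchor locations and the roads. Both results give sufficient conditions, and the conditions are restrictive. For example, they exclude travel at constant speed along a road.

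In this paper we replace both theorems with necessary and sufficient conditions. We work with all distributions that have a positive and finite Hausdorff density of integer order almost everywhere. For planar data with a two-dimensional component, and with $h\to0$, the comparison is as follows.

| | Chen and Dobra (2020) | This paper |
|---|---|---|
| Supports | finitely many points and smooth curves, a smooth compact area | any rectifiable sets |
| Densities | Morse, four derivatives, bounded above and below | arbitrary |
| Ranking | if $nh^6/\log n\to\infty$ | if and only if $nh^2\to\infty$ and there are no ties |
| Convergence of the ranking | in probability | exponential bound, uniform in $h$ |
| Anchor locations | if $nh^2/\log n\to\infty$ | always |
| Anchor locations and roads | if $nh^2/\log n\to\infty$ | if and only if $nh\to\infty$ |
| Mixture weights | known | known or estimated |

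Section 2 reviews earlier results, and Section 3 defines density ranking. Section 4 introduces the model and states the main theorems. Section 5 examines ties and fractional dimensions, Section 6 works through an example, and Section 7 discusses what remains open. The assumptions are collected in Appendix A and the proofs in Appendix B.

## 2. Existing results on density ranking

### 2.1. Smooth components

The population ranking of a singular distribution is due to Chen (2019). He showed that its kernel estimator is not uniformly consistent, and he bounded the integrated errors when the components are smooth manifolds with Morse densities. Chen and Dobra (2020) adapted this result to intersecting roads. These two papers are the closest to ours. Their approach yields rates of convergence, but it needs strong regularity and does not show which conditions are necessary.

### 2.2. Distributions with a Lebesgue density

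Level sets with a given probability content were studied by Cadre (2006) and by Cadre, Pelletier and Pudlo (2013). Zhao and Saligrama (2009) proved consistency of nearest neighbor ranks for densities without flat parts. These results do not cover mixtures of dimensions.

For the KDE itself, Devroye (1983) proved that weak and exponential $L^1$ consistency are both equivalent to $h\to0$ and $nh^d\to\infty$, for every density. Our Theorem 1 is modeled on his. It does not follow from it, since our distributions are singular and ranks are not continuous functions of the density.

### 2.3. Rectifiable supports

Rinaldo and Wasserman (2010) studied clustering for mixtures on disjoint compact rectifiable sets. Their generalized density is infinite on every lower-dimensional component. It therefore does not distinguish an anchor location from a road, or a busy road from a quiet one.

### 2.4. Trajectory models

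Wu, Chen and Dobra (2025, 2026) treat GPS records as noisy observations of random trajectories, and weight them by time. Their targets are the density of the noisy location and the time spent in the features of a given map. The ranking of a singular distribution is a different target. Corollary 4 below shows that it can also be estimated from weighted and dependent records.

## 3. Density ranking

Let $X_1,\dots,X_n$ be independent observations from a distribution $P$ on $\mathbb R^d$, with empirical measure $P_n$. For a kernel $K$, a bandwidth $h$ and a probability measure $Q$, define
$$
q_{Q,h}(x)=\int K\Big(\frac{|x-y|}{h}\Big)\,dQ(y),\qquad
\alpha_{Q,h}(x)=Q\{y:q_{Q,h}(y)\le q_{Q,h}(x)\}.
$$
The KDE $\hat p$ is a constant multiple of $q_{P_n,h}$. The density ranking and its level sets are
$$
\hat\alpha_h(x)=\alpha_{P_n,h}(x)=\frac1n\sum_{i=1}^n \mathbf 1\{\hat p(X_i)\le \hat p(x)\},\qquad
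\hat A_\gamma=\{x:\hat\alpha_h(x)\ge1-\gamma\}.
$$
The set $\hat A_\gamma$ estimates the region that holds the most concentrated fraction $\gamma$ of a person's activity. Unless stated otherwise, $h=h_n$ is a nonrandom sequence tending to zero, and we write $\hat\alpha=\hat\alpha_{h_n}$.

## 4. A rectifiable mixture model for activity spaces

We consider distributions of the form
$$
P=\sum_{s=0}^d\pi_sP_s, \tag{1}
$$
where $P_s$ is a probability measure with density $p_s$ with respect to $s$-dimensional Hausdorff measure on a countably $s$-rectifiable set $M_s$. This is assumption (M) of Appendix A. For GPS data, $M_0$ is the set of anchor locations, $M_1$ consists of the roads, and $M_2$ is the remaining area visited. Put $D=\max\{s:\pi_s>0\}$.

For $x\in M_s$, let $\omega(x)=s$ and $\rho(x)=\pi_sp_s(x)$. Following Chen (2019), write $y\prec x$ if $\omega(y)>\omega(x)$, or if $\omega(y)=\omega(x)$ and $\rho(y)<\rho(x)$. Write $y\sim x$ if both $\omega$ and $\rho$ agree, and $y\preceq x$ if $y\prec x$ or $y\sim x$. The population ranking and its strict version are
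$$
\alpha(x)=P\{y:y\preceq x\},\qquad \alpha^-(x)=P\{y:y\prec x\}.
$$
Both are set to zero outside $\bigcup_sM_s$.

A *tie class* is an equivalence class of $\sim$ with positive probability. We say that $P$ has *no ties* if every tie class is a single point. This means that the atoms have distinct masses, and that none of $p_1,\dots,p_d$ is constant on a subset of its component with positive probability. Define
$$
\tau(P)=\sum_T\frac{P(T)^3}{3}\Big(1-\frac1{|T|}\Big)\Big(1-\frac1{2|T|}\Big), \tag{2}
$$
where the sum runs over the tie classes, $|T|$ is the number of points in $T$, and $1/\infty=0$. Then $\tau(P)=0$ exactly when there are no ties.

Our main result describes the error $L_n=\int(\hat\alpha-\alpha)^2\,dP$.

**Theorem 1.** *Assume (K1) and (M), and let $h_n\to0$. The following are equivalent.*

*(i) $L_n\to0$ in probability.*

*(ii) $nh_n^D\to\infty$ and $P$ has no ties.*

*(iii) For every $\epsilon>0$ and every Borel set $V$ of finite volume, there are $c,h_*>0$ with the following property. For all large $n$, with probability at least $1-e^{-cn}$,*
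$$
\int(\hat\alpha_h-\alpha)^2\,dP+\int_V(\hat\alpha_h-\alpha)^2\,dx\le\epsilon\quad\text{for all }h\in[h_n,h_*].
$$

*Moreover, if $nh_n^D\to\infty$, then $L_n\to\tau(P)$ in probability, with or without ties.*

All results are proved in Appendix B. Statement (iii) gives almost sure convergence, also for data-driven bandwidths that almost surely tend to zero and eventually exceed $h_n$. If $P$ has bounded support, then $\hat\alpha_h$ and $\alpha$ vanish almost everywhere outside a fixed bounded set for $h\le1$. In that case $V$ may be replaced by $\mathbb R^d$.

Level sets of Morse functions have measure zero. So when the anchor masses are distinct, Theorem 1 contains both conclusions of Theorem 2 of Chen and Dobra (2020). It also shows that their statement needs this additional hypothesis. Their assumptions allow two anchors of the same mass $w$, and such a tie class contributes $w^3$ to the limit (2).

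We turn to the recovery of anchor locations and roads. Here ties play no role, and the bandwidth may be far too small for the components of higher dimension.

**Theorem 2.** *Assume (K1) and (M), and let $h\to0$. Fix $s<D$ with $\pi_s>0$, and put $H=M_0\cup\dots\cup M_s$ and $\gamma=\pi_0+\dots+\pi_s$. Let $\hat\gamma$ be any statistic that converges to $\gamma$ in probability. Then*
$$
P(\hat A_{\hat\gamma}\,\triangle\,H)\to0\ \text{ in probability}\quad\Longleftrightarrow\quad nh^s\to\infty .
$$
*One may take $\hat\gamma=\gamma$. For any second bandwidth $b\to0$ with $nb^D\to\infty$, one may also take*
$$
\hat\gamma=P_n\{x:q_{P_n,2b}(x)<2^{s+1/2}q_{P_n,b}(x)\}. \tag{3}
$$

The estimator (3) uses the familiar idea of reading the local dimension from two scales; see Farahmand, Szepesvári and Audibert (2007).

The exponential bound in Theorem 1 comes from a deterministic result. Define the transport distance
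$$
W_h(P,Q)=\inf\mathbb E\min\{1,|X-Y|/h\},
$$
where the infimum is over all couplings with $X\sim P$ and $Y\sim Q$. This is a metric, and it is non-increasing in $h$. For a Borel set $V$ of finite volume, let $\Lambda$ be the sum of $P$ and Lebesgue measure on $V$.

**Theorem 3.** *Assume (K1) and (M). For every $\epsilon>0$ there is a $\delta>0$ such that, for every $h\le\delta$ and every probability measure $Q$ with $W_h(P,Q)\le\delta$,*
$$
\alpha^-(x)+Q(\{x\})-\epsilon\ \le\ \alpha_{Q,h}(x)\ \le\ \alpha(x)+\epsilon \tag{4}
$$
*for all $x$ outside a set of $\Lambda$-measure at most $\epsilon$.*

The interval $[\alpha^-(x),\alpha(x)]$ is a single point unless $x$ lies in a tie class. Thus, in the limit, the only error that density ranking can make is to spread out the members of a tie class. Since Theorem 3 does not depend on how $Q$ was obtained, it also applies to more realistic records.

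**Corollary 4.** *Assume (K1) and (M), and let $h\to0$. Let $X_1,X_2,\dots$ each have distribution $P$. In place of independence, suppose that for all Borel sets $A$,*
$$
|\mathrm{Cov}(\mathbf 1_A(X_i),\mathbf 1_A(X_j))|\le r_{|i-j|}P(A),\qquad\text{where }\sum_{k\ge0}r_k<\infty .
$$
*Let $Q_n=\sum_{i\le n}w_{ni}\delta_{X_i+\xi_{ni}}$, with nonrandom weights $w_{ni}\ge0$ that sum to one and arbitrary random errors $\xi_{ni}$. If $\sum_iw_{ni}^2=o(h^D)$ and $\sum_iw_{ni}\mathbb E|\xi_{ni}|=o(h)$, then*
$$
\int\mathrm{dist}\big(\alpha_{Q_n,h},[\alpha^-,\alpha]\big)^2\,d\Lambda\to0\quad\text{in probability}.
$$
*If the errors are zero and $P$ has no ties, then $\int(\alpha_{Q_n,h}-\alpha)^2\,d\Lambda\to0$ in probability.*

## 5. Ties and fractional dimensions

### 5.1. Ties

One may ask whether another estimator could handle ties. None can do so over the whole model. Under a mild local condition, however, it is enough to add an offset, as Rigollet and Vert (2009) did for density level sets. Define
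$$
\hat\alpha^+(x)=\frac1n\sum_{i=1}^n\mathbf 1\{\hat p(X_i)\le(1+\epsilon_n)\hat p(x)\}.
$$

**Theorem 5.** *(a) For every sequence of estimators $\check\alpha_n(x;X_1,\dots,X_n)$ there is a distribution $P$ on $[0,1]^d$, with a Lebesgue density between $1/2$ and $3/2$, such that*
$$
\limsup_{n\to\infty}\ \mathbb E\int(\check\alpha_n-\alpha)^2\,dP\ \ge\ \frac1{400}.
$$

*(b) Assume (K1–2), (M) and (H). Let $h\to0$ and $\epsilon_n\to0$, with $\epsilon_n\ge1/\log(1/h)$ and $\epsilon_n^2nh^D\to\infty$. Then $\int(\hat\alpha^+-\alpha)^2\,dP\to0$ in probability, with or without ties.*

Part (b) covers anchors of equal mass and piecewise constant densities on smooth roads and areas.

### 5.2. Fractional dimensions

Model (1) contains only integer dimensions. On a fractal support, one might hope that density ranking converges to some other population quantity. The next result rules this out.

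**Theorem 6.** *Assume (K1–2). Let $P$ be any Borel probability measure, let $s>0$, and let $E$ be a Borel set with $P(E)>0$ such that*
$$
0<\liminf_{r\to0}\frac{P(B(x,r))}{r^s}\le\limsup_{r\to0}\frac{P(B(x,r))}{r^s}<\infty\qquad\text{for all }x\in E,
$$
*where $B(x,r)$ denotes a closed ball. Suppose that $h_n\to0$, $h_{n+1}/h_n\to1$ and $nh_n^s\to\infty$. If $\int_E(\hat\alpha-a)^2\,dP\to0$ in probability for some nonrandom Borel function $a$, then $s$ is an integer.*

For example, there is no such limit if one component of $P$ is the natural measure on the middle-thirds Cantor set or on the von Koch curve.

Theorem 6 is a rank analogue of a theorem of Marstrand (1964), in which $P(B(x,r))/r^s$ is assumed to converge. Here only the order of the kernel averages stabilizes. The last step of our proof is Marstrand's argument, in the form given by Mattila (1995, Chapter 14).

## 6. An example

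Consider the simulation design of Chen and Dobra (2020). It has three anchors, with masses $0.30$, $0.18$ and $0.12$. Three roads, of lengths $2$, $2$ and $2\sqrt2$, carry uniformly spread masses $0.15$, $0.09$ and $0.06$. Two disjoint squares, of areas $1$ and $0.64$, carry uniformly spread masses $0.07$ and $0.03$. The densities are not Morse functions, so the earlier theorems do not apply.

Each road and each square is an infinite tie class. By Theorem 1, whenever $h\to0$ and $nh^2\to\infty$,
$$
L_n\to\frac{0.15^3+0.09^3+0.06^3+0.07^3+0.03^3}{3}=\frac{0.00469}{3}
$$
in probability. The root mean squared error of the ranks thus settles near $0.04$. Theorem 5(b) removes this error, for instance with the quartic kernel, $h=n^{-1/4}$ and $\epsilon_n=4/\log n$.

The ties do not prevent recovery of the components. By Theorem 2, $\hat A_{0.6}$ recovers the anchors for every $h\to0$, and $\hat A_{0.9}$ recovers the anchors and roads exactly when $nh\to\infty$. This supplies a theoretical basis for the recovery that Chen and Dobra observed numerically.

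## 7. Discussion

Within the mixture model, and for $h\to0$, consistency of density ranking depends on two things only. A typical kernel window must contain a growing number of observations, and the population ranking must have no ties. Smoothness, the way roads meet, and the number of anchor locations play no part.

We have not given rates of convergence, and the constants in Theorem 1(iii) depend on $P$. Our results therefore complement the rates that Chen (2019) obtained under smoothness. Corollary 4 requires measurement errors that are small relative to the bandwidth, since errors of fixed size lead to a deconvolution problem. Finally, Theorem 6 leaves open for which unrectifiable distributions of integer dimension density ranking has a limit.

## Appendix A. Theoretical assumptions

Let $\mathcal H^s$ be $s$-dimensional Hausdorff measure, normalized to agree with Lebesgue measure on $\mathbb R^s$. Let $C_s$ be the volume of the unit ball of $\mathbb R^s$, with $C_0=1$. A set is *countably $s$-rectifiable* if, up to an $\mathcal H^s$-null set, it is covered by countably many Lipschitz images of $\mathbb R^s$. For $s=0$ this means countable, and for $s=d$ it is no restriction.

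**(K1)** $K:[0,\infty)\to[0,1]$ is continuous, $K(0)>0$, and $K(t)=0$ for $t\ge1$.

**(K2)** $K$ is non-increasing and continuously differentiable.

**(M)** $P$ has the form (1), with $P_s=p_s\,\mathcal H^s|_{M_s}$ and $M_s$ a countably $s$-rectifiable Borel set. After discarding null sets, we take the $M_s$ to be disjoint, with $0<p_s<\infty$ on $M_s$, and with $M_s=\emptyset$ if $\pi_s=0$.

**(H)** For $P$-almost every $x$ in a tie class with more than one point, there is a $\beta(x)>0$ such that, with $s=\omega(x)$,
$$
P(B(x,r))=C_s\rho(x)r^s\big(1+O(r^{\beta(x)})\big)\quad\text{as }r\to0 .
$$

Multiplying $K$ by a positive constant does not change any rank, so the bound $K\le1$ is only a normalization. The quartic kernel satisfies (K1–2). The Epanechnikov and triangular kernels satisfy (K1). The Gaussian kernel is not covered.

Assumption (M) is as general as the definition of $\alpha$ through positive and finite Hausdorff densities allows. By Preiss (1987), a finite measure whose $s$-density exists and is positive and finite almost everywhere, for an integer $s$, has the form required of $P_s$. We do not use this converse in the proofs.

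Assumption (H) is needed only in Theorem 5(b), and it requires no uniformity in $x$. In the plane it holds for finitely many anchors, finitely many compact $C^2$ arcs that meet in finitely many points, and bounded densities that are Hölder continuous near almost every point.

## Appendix B. Proofs of theoretical results

We write $\Pr$ for probability over the sample, and we put
$$
q_r=q_{P,r},\qquad S(x)=\sum_{i=1}^nK(|x-X_i|/h),\qquad \tilde\alpha(x)=P\{y:S(y)\le S(x)\}.
$$
Besides textbook results, we use the following facts.

**(F1)** If $\mu=f\,\mathcal H^s|_M$ is finite and $M$ is countably $s$-rectifiable, then $\mu(B(x,r))/(C_sr^s)\to f(x)$ for $\mu$-almost every $x$ (Ambrosio, Fusco and Pallara, 2000, Theorem 2.83; the case $s=0$ is immediate).

**(F2)** For finite Borel measures $\mu$ and $\nu$, the ratio $\nu(B(x,r))/\mu(B(x,r))$ converges $\mu$-almost everywhere to the density of the part of $\nu$ that is absolutely continuous with respect to $\mu$ (ibid., Theorem 2.22).

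**(F3)** If a function $Z$ of $n$ independent variables changes by at most $b$ when one variable is changed, then $\Pr(Z>\mathbb EZ+t)\le\exp\{-2t^2/(nb^2)\}$ (McDiarmid, 1989).

**(F4)** For a finite measure $\mu$, a real measurable function $g$ and $u\ge0$, we have $\mu\{x:\mu\{g\le g(x)\}\le u\}\le u$. This is the probability integral transform.

We begin with three lemmas. We then prove Theorem 3, on which Theorem 1 depends.

**Lemma 7.** *Assume (K1) and (M). Let $\kappa_0=K(0)$ and $\kappa_s=sC_s\int_0^1K(t)t^{s-1}dt$ for $s\ge1$. For $P$-almost every $x$, with $s=\omega(x)$,*
$$
r^{-s}P(B(x,r))\to C_s\rho(x),\qquad r^{-s}q_r(x)\to\kappa_s\rho(x)\qquad\text{as }r\to0 .
$$
*Hence $\lambda(y,x)=\lim_{r\to0}q_r(y)/q_r(x)$ exists in $[0,\infty]$ for almost every pair. It is less than, equal to or greater than one according as $y\prec x$, $y\sim x$ or $y\succ x$. It is zero if $\omega(y)>\omega(x)$.*

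*Proof.* The components $P_s$ are mutually singular, so (F1) and (F2) give the first limit. Now consider the image of $r^{-s}P|_{B(x,r)}$ under $y\mapsto|x-y|/r$. Its distribution function converges at every $t\in[0,1]$ to $C_s\rho(x)t^s$, with $t^0=1$. These measures therefore converge weakly, and integrating $K$ gives the second limit. The statements on $\lambda$ follow because $\kappa_s>0$. ∎

**Lemma 8.** *Assume (M). Let $Q_n$ be random probability measures with $\mathbb E(Q_n(A)-P(A))^2\le P(A)/N_n$ for all Borel sets $A$. If $h\to0$ and $N_nh^D\to\infty$, then $\mathbb EW_h(P,Q_n)\to0$.*

*Proof.* Fix $\eta>0$ and partition $\mathbb R^d$ into a grid of half-open cubes $R$ of side $\eta h$. Let $R(x)$ be the cube containing $x$, and let $R^*$ be the union of $R$ and its $3^d-1$ neighbors. Matching as much mass as possible inside each cube gives
$$
W_h(P,Q_n)\le\sqrt d\,\eta+\sum_R(P(R)-Q_n(R))_+ .
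$$
Each summand has mean at most $\min\{P(R),(P(R)/N_n)^{1/2}\}$. Hence
$$
\mathbb EW_h(P,Q_n)\le\sqrt d\,\eta+\int\min\big\{1,(N_nP(R(x)))^{-1/2}\big\}\,dP(x).
$$
Since $R^*(x)\supset B(x,\eta h)$, the first limit in Lemma 7 gives $N_nP(R^*(x))\to\infty$ almost everywhere. Also,
$$
\int \frac{P(R^*(x))}{P(R(x))}\,dP(x)\le\sum_RP(R^*)=3^d .
$$
Thus $N_nP(R(x))\to\infty$ in $P$-measure, and $\limsup\mathbb EW_h(P,Q_n)\le\sqrt d\,\eta$. Let $\eta\to0$. ∎

Fix $t_0\in(0,1)$ such that $K\ge K(0)/2$ on $[0,t_0]$. Call $x$ *well sampled* if $nP(B(x,t_0h))\to\infty$. Under (M), if $nh^s\to\infty$, then almost every point of $M_0\cup\dots\cup M_s$ is well sampled. The next lemma does not assume (M).

**Lemma 9.** *Assume (K1), let $h\to0$, and let $x$ be well sampled. Then:*

*(a) $nq_h(x)\to\infty$, and $S(x)/(nq_h(x))\to1$ in probability;*

*(b) $\Pr(|S(x)-S(y)|\le b)\to0$ for every $y\ne x$ and $b\ge0$;*

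*(c) $\mathbb E(\hat\alpha(x)-\tilde\alpha(x))^2\to0$.*

*Proof.* **First assertion.** We have $q_h(x)\ge\frac12K(0)P(B(x,t_0h))$ and $\mathrm{Var}\,S(x)\le\mathbb ES(x)=nq_h(x)$. Apply Chebyshev's inequality.

**Second assertion.** Take $2h<|x-y|$. If $P(\{x\})=1$, then $S(x)-S(y)=nK(0)$ and the claim is clear. Otherwise put $Z=K(|x-X_1|/h)$ and $Z'=K(|y-X_1|/h)$. These variables are nonnegative and their product is zero, so their covariance is at most zero. Together with the Cauchy–Schwarz inequality, this gives
$$
\sigma^2:=\mathrm{Var}(Z-Z')\ge\mathrm{Var}\,Z\ge\{1-P(B(x,h))\}\,\mathbb EZ^2 .
$$
Since $\mathbb EZ^2\ge\frac14K(0)^2P(B(x,t_0h))$, we get $n\sigma^2\to\infty$. The third absolute central moment of $Z-Z'$ is at most $2\sigma^2$. By the Berry–Esseen theorem, the probability in (b) is $O\big((b+1)/(\sigma\sqrt n)\big)$.

**Third assertion.** Let $J(y)=\mathbf 1\{S(y)\le S(x)\}$, and let $Y_1,Y_2$ be new independent draws from $P$. Expanding the square gives
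$$
\mathbb E(\hat\alpha(x)-\tilde\alpha(x))^2\le\frac1n+\big|\mathbb E[\{J(X_1)-J(Y_1)\}\{J(X_2)-J(Y_2)\}]\big| .
$$
Define $S'$ and $J'$ in the same way as $S$ and $J$, using only $X_3,\dots,X_n$. With $J'$ in place of $J$, the last expectation is zero. If $J(y)\ne J'(y)$, then $y\ne x$ and $|S'(x)-S'(y)|\le2$. Each of $X_1,X_2,Y_1,Y_2$ has law $P$ and is independent of $S'$. Replacing the four terms one at a time therefore changes the expectation by at most
$$
4\int_{y\ne x}\Pr(|S'(x)-S'(y)|\le2)\,dP(y)\le4\int_{y\ne x}\Pr(|S(x)-S(y)|\le4)\,dP(y).
$$
This tends to zero by (b) and dominated convergence. ∎

If almost every point of a set $E$ is well sampled, part (b) and Fubini's theorem give
$$
\Delta_n(E):=P^{\otimes2}\{(x,y)\in E^2:x\ne y,\ S(x)=S(y)\}\to0\quad\text{in probability}. \tag{5}
$$

### Proof of Theorem 3

Take any sequences $h=h_k\to0$ and $Q=Q_k$ with $W_h(P,Q)\to0$. It suffices to show that, for each $\epsilon>0$, the set where (4) fails has $\Lambda$-measure tending to zero. We suppress $k$ and write $g=q_{Q,h}$.

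**Part I: comparing the kernel averages.** By Markov's inequality, there are couplings $\Gamma$ of $P$ and $Q$, and numbers $\eta\to0$, such that the set $N=\{(x,y):|x-y|>\eta h\}$ satisfies $\Gamma(N)\le\eta$. We may assume $\eta\le1/2$. Let $\mu$ be the sum of the two marginals of $\Gamma|_N$, so that $\mu(\mathbb R^d)\le2\eta$. Let $w_K$ be the modulus of continuity of $K$. Whenever $|x-y|\le\eta h$,
$$
\begin{aligned}
|g(y)-q_h(x)|&\le\int\big|K(|y-y'|/h)-K(|x-x'|/h)\big|\,d\Gamma(x',y')\\
&\le w_K(2\eta)\,P(B(x,2h))+\mu(B(x,2h)).
\end{aligned} \tag{6}
$$
Indeed, off $N$ the two arguments of $K$ differ by at most $2\eta$, and both terms vanish unless $x'\in B(x,2h)$. On $N$ the integrand is at most $\mathbf 1\{x'\in B(x,2h)\}+\mathbf 1\{y'\in B(x,2h)\}$.

We now use a covering argument from kernel regression (Devroye and Wagner, 1980). A ball $B(z,r)$ is covered by at most $5^d$ balls of radius $r/2$, and each of these lies in $B(x,r)$ for every one of its points $x$. Therefore
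$$
\int\frac{\mu(B(x,r))}{P(B(x,r))}\,dP(x)=\int\!\!\int_{B(z,r)}\frac{dP(x)}{P(B(x,r))}\,d\mu(z)\le5^d\mu(\mathbb R^d).
$$
Take $r=2h$. By Lemma 7, $P(B(x,2h))/q_h(x)$ has a finite limit almost everywhere. So the right side of (6), divided by $q_h(x)$, tends to zero in $P$-measure. For $(X,Y)\sim\Gamma$, it follows that
$$
\frac{g(Y)}{q_h(X)}\to1\quad\text{and}\quad\frac{g(X)}{q_h(X)}\to1\quad\text{in probability}. \tag{7}
$$

**Part II: the measure $P$.** Put
$$
e(z)=\Gamma\{(x,y):x\prec z,\ g(y)\ge g(z)\}+\Gamma\{(x,y):x\succ z,\ g(y)\le g(z)\}.
$$
Let $Z\sim P$ be independent of $(X,Y)$. By (7), $g(Y)/g(Z)=\{1+o_P(1)\}q_h(X)/q_h(Z)$. Lemma 7 then gives $\int e\,dP\to0$. Directly from the definitions,
$$
\alpha^-(z)-e(z)+Q(\{z\})\le Q\{g<g(z)\}+Q(\{z\})\le\alpha_{Q,h}(z)\le\alpha(z)+e(z).
$$
So (4) fails only on a set whose $P$-measure tends to zero.

**Part III: Lebesgue measure.** The sets $M_s$ with $s<d$ have volume zero. Lebesgue measure on $V\cap M_d$ is finite and absolutely continuous with respect to $P$, so Part II covers this set.

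On $V_0=V\setminus\bigcup_sM_s$ we have $\alpha=\alpha^-=0$, and the lower bound in (4) is trivial. By inner regularity, it suffices to treat the upper bound on a compact set $F\subset V_0$. Write $F\oplus r$ for the closed $r$-neighborhood of $F$. Since $P(F)=0$,
$$
\int_Fg\,dx\le C_dh^d\,Q(F\oplus h)\le C_dh^d\{P(F\oplus2h)+\eta\}=o(h^d).
$$
By Lemma 7, $q_h/h^d$ has a limit in $(0,\infty]$ at $P$-almost every point. By (7), there is then a $t>0$ with $Q\{g\le th^d\}\le\epsilon$ for all large $k$. Thus $\alpha_{Q,h}\le\epsilon$ wherever $g\le th^d$. By Markov's inequality, the rest of $F$ has volume $o(1)$. ∎

### Proof of Theorem 1

Clearly (iii) implies (i).

**Part I: (ii) implies (iii).** When there are no ties, $\alpha(x)=\alpha^-(x)+P(\{x\})$ for every $x$. So (4) implies
$$
|\alpha_{Q,h}(x)-\alpha(x)|\le\epsilon+(P(\{x\})-Q(\{x\}))_+ .
$$
Put $Z(Q)=\int(P(\{x\})-Q(\{x\}))_+\,dP(x)$. Ranks lie in $[0,1]$, and the atoms of $P$ have volume zero. Under the hypotheses of Theorem 3 we therefore have
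$$
\int(\alpha_{Q,h}-\alpha)^2\,d\Lambda\le\epsilon\{1+\Lambda(\mathbb R^d)\}+Z(Q). \tag{8}
$$
We may take $\delta\le\epsilon$ in that theorem.

Let $Z_n=W_{h_n}(P,P_n)+Z(P_n)$. Lemma 8 with $N_n=n$, and the bound $\mathbb EZ(P_n)\le n^{-1/2}$, give $\mathbb EZ_n\to0$. Changing one observation changes each of the two terms of $Z_n$ by at most $1/n$. By (F3), $\Pr(Z_n>\delta)\le\exp(-n\delta^2/8)$ for large $n$.

On the event $Z_n\le\delta$, we have $W_h(P,P_n)\le\delta$ for all $h\ge h_n$. By (8), the error is then at most $\epsilon\{2+\Lambda(\mathbb R^d)\}$ for all $h\in[h_n,\delta]$. Since $\epsilon$ is arbitrary, (iii) follows.

**Part II: the limit $\tau(P)$.** Suppose that $nh^D\to\infty$, so that almost every point is well sampled. Let $G(x)=P\{y:y\sim x,\ S(y)>S(x)\}$. Then
$$
\alpha(x)-\tilde\alpha(x)-G(x)=P\{y\prec x:S(y)>S(x)\}-P\{y\succ x:S(y)\le S(x)\}.
$$
By Lemmas 7 and 9(a), $S(y)/S(x)\to\lambda(y,x)$ in probability for almost every pair. Together with Lemma 9(c) and dominated convergence, this gives $\mathbb E\int|\alpha-\hat\alpha-G|\,dP\to0$. Hence $L_n=\int G^2\,dP+o_P(1)$, where
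$$
\int G^2\,dP=\sum_TP^{\otimes3}\{(x,y,z)\in T^3:S(x)<S(y),\ S(x)<S(z)\}.
$$

Order $\mathbb R^d$ by the value of $S$, and order points with equal values lexicographically. This is a measurable strict total order. Using it in the last display changes the sum by at most $2\Delta_n(\mathbb R^d)$, which is $o_P(1)$ by (5).

The resulting sum does not depend on the data. If $T$ has no atoms, the three points are almost surely distinct, and by symmetry the term equals $P(T)^3/3$. Otherwise $T$ consists of $k<\infty$ atoms of equal mass, and the term equals
$$
\Big(\frac{P(T)}k\Big)^3\sum_{j=0}^{k-1}j^2=\frac{P(T)^3}3\Big(1-\frac1k\Big)\Big(1-\frac1{2k}\Big).
$$
Thus $L_n\to\tau(P)$ in probability.

**Part III: (i) implies (ii).** Suppose that $\pi_s>0$ and that $nh^s\le b<\infty$ along a subsequence. Then $s\ge1$. If $B(x,h)$ contains no observation, then $S(x)=0<K(0)\le S(X_i)$ for all $i$, so $\hat\alpha(x)=0$. By Lemma 7, along the subsequence and for almost every $x\in M_s$,
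$$
\liminf\Pr(\hat\alpha(x)=0)\ge\liminf\{1-P(B(x,h))\}^n\ge e^{-bC_s\rho(x)}>0. \tag{9}
$$
Applying (F4) to $g=-\omega+\rho/(1+\rho)$ shows that $\alpha>0$ at $P$-almost every point. Fatou's lemma now gives $\liminf\mathbb EL_n>0$ along the subsequence. Since $L_n\le1$, this contradicts (i).

Taking $s=D$, we see that (i) forces $nh^D\to\infty$. Part II then gives $\tau(P)=0$, so there are no ties. ∎

### Proof of Theorem 2

Since $s<D$, we have $\gamma<1$. If $nh^s$ is bounded along a subsequence, then (9) and Fatou's lemma give $\liminf\mathbb EP(M_s\setminus\hat A_{\hat\gamma})>0$ along that subsequence. This proves necessity.

Now suppose that $nh^s\to\infty$, and let $X_0\sim P$ be independent of the sample. Then
$$
\mathbb EP(\hat A_{\hat\gamma}\triangle H)=\Pr(X_0\in H,\ \hat\alpha(X_0)<1-\hat\gamma)+\Pr(X_0\notin H,\ \hat\alpha(X_0)\ge1-\hat\gamma). \tag{10}
$$
For almost every pair $x\in H$, $y\notin H$, the point $x$ is well sampled and $\lambda(y,x)=0$. Hence $\mathbb E\{S(y)+1\}=o(nq_h(x))$. Markov's inequality and Lemma 9(a) give
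$$
\Pr(S(x)\le S(y)+1)\to0. \tag{11}
$$

**Part I: points in $H$.** Let $U=P\{y\in H:S(y)\le S(X_0)\}$. By Lemma 9(c) and (11), on the event $X_0\in H$,
$$
\hat\alpha(X_0)=1-\gamma+U+o_P(1).
$$
By (F4), applied to $P|_H$ given the sample, $\Pr(X_0\in H,\ U\le\epsilon)\le\epsilon$ for every $\epsilon>0$. Since $\hat\gamma\to\gamma$ in probability, the first term of (10) tends to zero.

**Part II: points outside $H$.** These points need not be well sampled. We use exchangeability instead, as in conformal prediction (Lei, Robins and Wasserman, 2013). Let $S^+(x)=S(x)+K(|x-X_0|/h)$ and
$$
U^+=\tfrac1n\#\{i\ge1:X_i\notin H,\ S^+(X_i)\ge S^+(X_0)\}.
$$
Among those of $X_0,\dots,X_n$ that lie outside $H$, at most $\epsilon n+1$ can be matched or exceeded in $S^+$ by at most $\epsilon n$ of the others. The function $S^+$ is symmetric in the $n+1$ observations, so
$$
\Pr(X_0\notin H,\ U^+\le\epsilon)\le\frac{\epsilon n+1}{n+1}. \tag{12}
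$$
An index counted in $U^+$ satisfies either $|X_i-X_0|\le h$ or $S(X_i)\ge S(X_0)+K(0)>S(X_0)$. Therefore
$$
\hat\alpha(X_0)\le P_n(H^c)-U^++P_n(B(X_0,h))+\tfrac1n\#\{i\ge1:X_i\in H,\ S(X_i)\le S(X_0)\}.
$$

On the event $X_0\notin H$, the last two terms tend to zero in mean. For the first of them, this holds because $P$ has no atoms outside $H$. For the second, condition on $X_1=x\in H$ and $X_0=y\notin H$, and let $S_{-1}$ be the sum $S$ without its first term. Once $h<|x-y|$, the event $S(X_1)\le S(X_0)$ implies $S_{-1}(x)\le S_{-1}(y)$. The probability of this is at most the probability in (11), and dominated convergence applies.

Thus $\hat\alpha(X_0)\le1-\gamma-U^++o_P(1)$ on the event $X_0\notin H$. By (12), the second term of (10) tends to zero.

**Part III: the estimator (3).** Condition on $X_1=x$. Fixing one observation changes a kernel sum by at most one. By Lemmas 7 and 9(a), $q_{P_n,2b}(x)/q_{P_n,b}(x)\to2^{\omega(x)}$ in probability for almost every $x$. Hence $\mathbb E|\hat\gamma-P_n(H)|\to0$, and $P_n(H)\to\gamma$ by the law of large numbers. ∎

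### Proof of Corollary 4

Let $Q_n^0=\sum_iw_{ni}\delta_{X_i}$. Then $\mathbb EQ_n^0(A)=P(A)$ and
$$
\mathrm{Var}\,Q_n^0(A)\le P(A)\sum_{i,j}w_{ni}w_{nj}r_{|i-j|}\le P(A)\cdot2\Big(\sum_kr_k\Big)\sum_iw_{ni}^2 .
$$
Lemma 8 gives $\mathbb EW_h(P,Q_n^0)\to0$. Also, $W_h(Q_n^0,Q_n)\le\sum_iw_{ni}|\xi_{ni}|/h$, which tends to zero in mean. The first claim follows from the triangle inequality and Theorem 3. The second follows from (8), because the variance bound gives $\mathbb EZ(Q_n^0)\to0$. ∎

### Proof of Theorem 5

**Part (a).** We use Baire's category theorem. Topological obstructions to consistency go back to Le Cam and Schwartz (1960). See also Devroye and Lugosi (2002) for properties of densities that cannot be tested.

Let $\mathcal F$ be the set of densities on $[0,1]^d$ with values in $[1/2,3/2]$. In the weak topology of $L^2$, it is compact and metrizable. We may assume that $0\le\check\alpha_n\le1$. Put
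$$
\Psi_n(f)=\mathbb E_f\int\check\alpha_n f\,dx,\qquad\Psi(f)=\int\alpha f\,dx=\tfrac12+\tfrac12\Pr\nolimits_f\{f(X_1)=f(X_2)\}.
$$
The quantity $\Psi_n(f)$ is the integral of a fixed bounded function against $f^{\otimes(n+1)}$. Weak convergence in $\mathcal F$ passes to tensor powers, so $\Psi_n$ is continuous. Moreover, $(\Psi_n-\Psi)^2\le\mathbb E_f\int(\check\alpha_n-\alpha)^2f\,dx$.

The function $\Psi$ equals $1/2$ on a dense set. To see this, let $f_t(x)=(1-t)f(x)+t(1/2+x_1)$ for $t\in(0,1)$, where $x_1$ is the first coordinate. If $x_1\ne y_1$, then $f_t(x)=f_t(y)$ for at most one $t$. By Fubini's theorem, $f_t$ has no ties for almost every $t$, and $f_t\to f$ as $t\to0$.

The function $\Psi$ also equals $13/16$ on a dense set. On each cube of a fine grid, replace $f$ by a function with values in $\{1/2,3/2\}$ and the same integral. These densities converge weakly to $f$ as the grid is refined. Each has two tie classes, with masses $1/4$ and $3/4$. It follows that $\Psi$ oscillates by at least $5/16$ on every nonempty open set.

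Suppose that the claim fails. Then for each $f$ we have $|\Psi_n(f)-\Psi(f)|\le1/20$ for all large $n$. So the closed sets
$$
\mathcal F_N=\{f:|\Psi_n(f)-\Psi_N(f)|\le1/10\text{ for all }n\ge N\}
$$
cover $\mathcal F$. By Baire's theorem, some $\mathcal F_N$ contains a nonempty open set. Shrink this set so that $\Psi_N$ oscillates by at most $1/100$ on it. There $|\Psi-\Psi_N|\le3/20$, so $\Psi$ oscillates by at most $0.31<5/16$. This is a contradiction.

**Part (b).** Let $X_0\sim P$ be independent of the sample, and condition on $X_0=x$ and $X_1=y$. Fixing $X_1$ changes $S$ by at most one. Since $\epsilon_n^2nh^D\to\infty$, Chebyshev's inequality and Lemma 7 give, for almost every pair,
$$
\frac{S(y)}{S(x)}=\frac{q_h(y)}{q_h(x)}\{1+o_P(\epsilon_n)\}.
$$
If $y\not\sim x$, this ratio tends to $\lambda(y,x)\ne1$. If $y=x$, it equals one.

For almost every other pair, $y\sim x$ and (H) holds at both points. By (K2), and because $h^\beta=o(\epsilon_n)$ for every $\beta>0$,
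$$
q_h(x)=\int_0^1P(B(x,th))\{-K'(t)\}\,dt=\kappa_s\rho(x)h^s\{1+o(\epsilon_n)\},
$$
where $s=\omega(x)$. The same holds at $y$, so $S(y)/S(x)=1+o_P(\epsilon_n)$.

In every case, $\mathbf 1\{S(X_1)\le(1+\epsilon_n)S(X_0)\}$ agrees with $\mathbf 1\{X_1\preceq X_0\}$ with probability tending to one. By symmetry in the observations,
$$
\mathbb E|\hat\alpha^+(X_0)-\alpha(X_0)|\le o(1)+\mathbb E|P_n\{y:y\preceq X_0\}-\alpha(X_0)|\le o(1)+n^{-1/2}.
$$
The claim follows because ranks lie in $[0,1]$. ∎

### Proof of Theorem 6

After replacing $E$ by a subset of positive measure, we may assume that for some constant $c$,
$$
c^{-1}r^s\le P(B(x,r))\le cr^s\qquad\text{for all }x\in E,\ 0<r\le1. \tag{13}
$$
Every point of $E$ is well sampled, and none is an atom. Put $\mu=P|_E/P(E)$ and $\theta_r=q_r/r^s$. Then $0\le\theta_r\le c$ on $E$ for $r\le1$.

**Part I: the limit $a$ has no ties.** Fix $u\in\mathbb R$ and $\epsilon>0$, and let $E'=\{x\in E:|\tilde\alpha(x)-u|\le\epsilon\}$. By the hypothesis and Lemma 9(c),
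$$
P(E')\ge P\{x\in E:a(x)=u\}-o_P(1).
$$
For $x,y\in E'$ we have $P\{z:S(x)<S(z)<S(y)\}\le2\epsilon$. A triple of points of $E'$ either has two equal values of $S$, or lies in one of six strict orders. Hence $P(E')^3\le3\Delta_n(E)+12\epsilon$. By (5), and since $\epsilon$ is arbitrary, $\mu\{a=u\}=0$.

**Part II: $\theta_r$ is nearly an increasing function of $a$.** We claim that
$$
I(r):=\iint\mathbf 1\{a(x)<a(y)\}\,(\theta_r(x)-\theta_r(y))_+\,d\mu(x)\,d\mu(y)\to0\quad\text{as }r\to0 .
$$
If $S(x)\ge S(y)$, then $\hat\alpha(x)\ge\hat\alpha(y)$. So under $\Pr\otimes\mu\otimes\mu$, the event $\{a(x)<a(y),\ S(x)\ge S(y)\}$ has probability tending to zero. Also, for $x\in E$,
$$
\mathbb E|S(x)/(nh^s)-\theta_h(x)|\le\{c/(nh^s)\}^{1/2}\to0 .
$$
These two facts give $I(h_n)\to0$.

For general $r$, let $n$ be the last index with $h_n\ge r$. Then $h_{n+1}<r\le h_n$, so $h_n/r\to1$ as $r\to0$. By (13) and the uniform continuity of $K$, $\sup_E|\theta_r-\theta_{h_n}|\to0$. This proves the claim.

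**Part III: compactness.** Fix an integer $m\ge1$. By Part I, we can split $E$ into sets $E_1,\dots,E_m$ of $\mu$-measure $1/m$ such that $a(x)<a(y)$ for $x\in E_j$ and $y\in E_{j+1}$. Let $b_j(r)$ be the $\mu$-average of $\theta_r$ over $E_j$, and set $b_0=0$ and $b_{m+1}=c$. By Jensen's inequality,
$$
\int_{E_j}(\theta_r-b_{j+1}(r))_+\,d\mu\le mI(r),\qquad\int_{E_j}(b_{j-1}(r)-\theta_r)_+\,d\mu\le mI(r).
$$
By a diagonal argument, choose $r_k\to0$ such that $b_j(tr_k)$ converges for all $m$, all $j$ and all rational $t>0$. Fix $t$ and $m$, and call the limits $\bar b_j$. On $E_j$, the function $\theta_{tr_k}$ lies between $\bar b_{j-1}$ and $\bar b_{j+1}$, up to an error that vanishes in $L^1(\mu)$. Therefore
$$
\limsup_{k,l\to\infty}\int|\theta_{tr_k}-\theta_{tr_l}|\,d\mu\le\frac1m\sum_{j=1}^m(\bar b_{j+1}-\bar b_{j-1})\le\frac{2c}m .
$$
Since $m$ is arbitrary, $\theta_{tr_k}$ converges in $L^1(\mu)$ to some function $g_t$.

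Pass to a subsequence along which this convergence holds almost everywhere for every rational $t>0$. By Egorov's theorem, there is a compact set $F\subset E$ with $P(F)>0$ on which it is uniform for each such $t$. Each $\theta_r$ is continuous, so each $g_t$ is continuous on $F$.

**Part IV: a homogeneous measure.** Call a nonzero Radon measure $\nu$ on a Euclidean space *homogeneous* if it has the following two properties.

1. $c^{-1}r^s\le\nu(B(y,r))\le cr^s$ for all $y\in\operatorname{supp}\nu$ and all $r>0$.
2. For every $t>0$, the function $\Phi_t^\nu(y)=\int K(|y-z|/t)\,d\nu(z)$ is constant on $\operatorname{supp}\nu$.

By (F2) and (13), there is an $x_0\in F$ with $P(B(x_0,r)\setminus F)=o(r^s)$. By (13), a subsequence of the measures $\nu_k(A)=r_k^{-s}P(x_0+r_kA)$ converges vaguely to a nonzero Radon measure $\nu$.

Let $y\in\operatorname{supp}\nu$. For large $k$, every fixed open ball around $y$ has $\nu_k$-mass bounded away from zero, while its part outside $(F-x_0)/r_k$ has $\nu_k$-mass tending to zero. Hence $y=\lim(x_k-x_0)/r_k$ for some points $x_k\in F$, and $x_k\to x_0$. Property 1 now follows from (13) at the points $x_k$. For rational $t$, uniform convergence on $F$ gives
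$$
\Phi_t^\nu(y)=\lim_kr_k^{-s}q_{tr_k}(x_k)=t^s\lim_k\theta_{tr_k}(x_k)=t^sg_t(x_0).
$$
The right side does not depend on $y$. Continuity in $t$ gives property 2, so $\nu$ is homogeneous.

**Part V: $s$ is an integer.** Let $\ell$ be the least dimension such that $\mathbb R^\ell$ carries a homogeneous measure $\nu$. Homogeneous measures have no atoms, so $\ell\ge1$.

A *blow-up* of $\nu$ at $y\in\operatorname{supp}\nu$ is a vague limit of $r^{-s}\nu(y+r\,\cdot)$ along a sequence $r\to0$. By property 1, blow-ups exist and have $0$ in their support. Each point in the support of a blow-up is a limit of points of the rescaled supports. Properties 1 and 2 therefore pass to the limit, and blow-ups are homogeneous.

Suppose that $\operatorname{supp}\nu\ne\mathbb R^\ell$. Take a point outside the support, and a point $y$ of the support nearest to it. The support misses an open ball with $y$ on its boundary. So a blow-up $\nu'$ at $y$ is supported in a half-space $\{z:z\cdot e\ge0\}$, for some unit vector $e$.

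By the minimality of $\ell$, there is a $z_0\in\operatorname{supp}\nu'$ with $z_0\cdot e>0$. Choose $t$ such that $K'(|z_0|/t)<0$. Since $K'$ is bounded and $\nu'(\{0\})=0$, dominated convergence shows that $\Phi_t^{\nu'}$ is differentiable at $0$, with gradient
$$
v=\int\{-K'(|z|/t)\}\frac{z}{t|z|}\,d\nu'(z).
$$
The integrand of $v\cdot e$ is nonnegative on the support and positive near $z_0$. Hence $v\ne0$.

Because $\Phi_t^{\nu'}$ is constant on $\operatorname{supp}\nu'$, we have $v\cdot z=o(|z|)$ as $z\to0$ within this support. A blow-up of $\nu'$ at $0$ is therefore a homogeneous measure supported in the hyperplane $v^\perp$. This contradicts the minimality of $\ell$.

Thus $\operatorname{supp}\nu=\mathbb R^\ell$. The unit ball can be covered by order $r^{-\ell}$ balls of radius $r$, and it contains the same order of disjoint balls of radius $r$. By property 1, $r^{s-\ell}$ stays bounded away from zero and infinity as $r\to0$. Hence $s=\ell$. ∎
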